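# THE SIGNAL THRESHOLD FOR JOINT SCREENING BY MAXIMUM LIKELIHOOD OVER HÖLDER CLASSES OF ORDER $1/2<\upsilon\le1$

Claude

*Autonomous unpublished manuscript*

*Abstract:* Sure joint screening keeps the $m$ predictors whose varying coefficients give the largest joint likelihood. We determine how weak a signal this rule can retain when the likelihood is maximized over a Hölder class of order $1/2<\upsilon\le1$. We assume Gaussian errors, a uniform index variable, $p\ge n$ independent random-sign predictors, $\log p=O(n^\kappa)$ with $\kappa<1/(2\upsilon+1)$, and fixed or slowly growing $m$. Let $T=n^{1/(2\upsilon+1)}$. For $\upsilon<1$, the threshold for the $L_2$-norm of an active coefficient has order $T^{-\upsilon}(T^{-1}\log p)^{\upsilon/(6\upsilon+1)}$. For $\upsilon=1$, it is $T^{-1}(T^{-1}\log p)^{1/8}$, up to a factor $n^{o(1)}$. The exponent is thus discontinuous at $\upsilon=1$, and Lipschitz coefficients are screened polynomially better over a larger class than over their own. We also obtain the separation exponent of the likelihood ratio test over these classes.

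*Key words and phrases:* Concave transport, likelihood ratio test, lower bound, sure screening, varying-coefficient models.

## 1. Introduction

Feature screening reduces an ultrahigh-dimensional regression to a short list that should contain every active predictor (Fan and Lv (2008)). For varying-coefficient models (VCMs), Fan, Ma and Dai (2014) and Liu, Li and Wu (2014) developed marginal procedures. Yang, Yang and Li (2020), following Xu and Chen (2014), proposed maximizing the joint likelihood over coefficient functions of which at most $m$ are nonzero. Their Theorem 2 concerns this functional problem, their display (2.5). It asserts sure screening for Hölder coefficients with norm at least $n^{-\tau_1}$ when $m=O(n^{\tau_2})$, $\log p=O(n^\kappa)$, and $\kappa<1-2(\tau_1+\tau_2)$. The smoothness does not appear in this range.

In linear models, maximizing the likelihood over subsets is optimal for variable selection (Gao and Aragam (2025)). For smooth components, the benchmark comes from nonparametric testing (Ingster and Suslina (2003); Butucea and Stepanova (2017)). A function of smoothness $\upsilon$ can be detected at the rate $n^{-2\upsilon/(4\upsilon+1)}$, although it can be estimated only at the rate $n^{-\upsilon/(2\upsilon+1)}$.

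Maximum likelihood need not attain the testing rate. The closest earlier result is that of Fan, Zhang and Zhang (2001). They showed that the likelihood ratio test over a Sobolev ellipsoid of order $k$ can be powerless at distance $n^{-(k+d)/(2k+1)}$ for any $d>1/8$. Their argument uses the explicit form of the maximizer. Wei, Wainwright and Guntuboyina (2019) treated convex cones. Han, Sen and Shen (2022) related the power under general convex constraints to the shift in the mean of the statistic, and we adopt this viewpoint. A Hölder class is not a cone, and its maximizer has no explicit form. To our knowledge, the exact size of the shift has not been determined for it.

This paper makes three contributions for $1/2<\upsilon\le1$, in a Gaussian VCM with independent random-sign predictors. (a) We construct signals that the joint maximizer discards with probability tending to one. (b) We prove a sure screening theorem with the same exponent, so that neither exponent can be improved. (c) We find the separation exponent of the likelihood ratio test. Both exponents jump at $\upsilon=1$.

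Section 2 states the results, Section 3 gives examples, and Section 4 discusses what remains open. The proofs are in the Supplementary Material that follows Section 4.

## 2. Screening Threshold for VCMs

We observe $n$ independent copies of $(U,X_1,\ldots,X_p,Y)$, where
$$Y=\sum_{j=1}^p\alpha_j(U)X_j+\varepsilon. \tag{2.1}$$
Fix $K>0$ and $\upsilon\in(1/2,1]$, and let
$$\mathcal F=\{f:\ |f(s)-f(t)|\le K|s-t|^\upsilon\text{ for all }s,t\in[0,1]\}.$$
Write $\|\cdot\|_2$ for the $L_2[0,1]$-norm and $s^*=\{j:\alpha_j\ne0\}$.

### 2.1. The screening procedure

Let $\ell(\mathbf f)=-\frac12\sum_i\{Y_i-\sum_jf_j(U_i)X_{ij}\}^2$. The screened set is any
$$\hat s\in\arg\max_{|s|=m}\ \max\{\ell(\mathbf f):\ f_j\in\mathcal F\text{ for }j\in s,\ f_j=0\text{ for }j\notin s\}. \tag{2.2}$$

**Remark 1.** This is problem (2.5) of Yang, Yang and Li (2020), with the maximum taken over the class in their condition (C2). Their display names no class, but one is needed, since otherwise a single predictor interpolates the data. Our results do not concern their spline approximation or their iterative algorithm.

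### 2.2. Sure screening property

We use the following conditions.

(A1) $U,X_1,\ldots,X_p,\varepsilon$ are independent, $U$ is uniform on $[0,1]$, each $X_j$ is uniform on $\{-1,1\}$, and $\varepsilon\sim N(0,1)$. Every $\alpha_j$ belongs to $\mathcal F$ and may depend on $n$.

(A2) $p\ge n$, and $\log p=O(n^\kappa)$ for some $\kappa<1/(2\upsilon+1)$.

(A3) $1\le|s^*|\le m$, and $m^4=o(n^{(2\upsilon-1)/(2\upsilon+1)})$.

Define
$$T=n^{1/(2\upsilon+1)},\qquad \beta=\begin{cases}3+1/(2\upsilon),&\upsilon<1,\\4,&\upsilon=1,\end{cases}\qquad r_n=T^{-\upsilon}\Big(\frac{\log p}{T}\Big)^{1/(2\beta)}.$$

**Theorem 1.** *There is a constant $C_*=C_*(K,\upsilon)$ such that, under* (A1)–(A3)*, if $\min_{j\in s^*}\|\alpha_j\|_2\ge C_*r_n$, then $\Pr(s^*\subset\hat s)\to1$.*

**Theorem 2.** *Let $p$ and $m$ satisfy* (A2) *and* (A3)*. Let $r=o(r_n)$ if $\upsilon<1$, and $r\le n^{-\gamma}r_n$ for some fixed $\gamma>0$ if $\upsilon=1$. Then there are models satisfying* (A1)*, with $s^*=\{1\}$ and $\|\alpha_1\|_2\ge r$, for which $\Pr(1\in\hat s)\to0$.*

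When $\log p=n^{\kappa+o(1)}$, signals of size $n^{-\tau_1}$ are therefore always retained for $\tau_1<\tau^*$ and can be lost for $\tau_1>\tau^*$, where
$$\tau^*=\frac{\upsilon}{2\upsilon+1}+\frac1{2\beta}\Big(\frac1{2\upsilon+1}-\kappa\Big). \tag{2.3}$$

**Remark 2.** For fixed $m$, the range $\tau_1<(1-\kappa)/2$ of Yang, Yang and Li (2020) is (2.3) with $\beta=1$. That range is too wide for (2.2), even with independent predictors. (Their theorem also cites a condition (C7), which the article does not state.) On the other hand, (2.3) shows no cost for the growth of $m$ within (A3).

### 2.3. The likelihood gain

Identify a function with its vector of values at $U_1,\ldots,U_n$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be Euclidean. For $\xi\sim N(0,I_n)$, set
$$\Phi(z)=\max_{f\in\mathcal F}\{\langle z,f\rangle-\|f\|^2/2\},\qquad \Delta(\alpha)=E\Phi(\xi+\alpha)-E\Phi(\xi).$$
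These expectations are conditional on the design $(U_i)$, and $E_U$ denotes expectation over it. Call the design *regular* if every interval $I\subset[0,1]$ of length $|I|\ge n^{-1}\log^2n$ contains between $n|I|/2$ and $2n|I|$ points. This has probability $1-O(n^{-10})$.

The best inactive predictors gain about $(T\log p)^{1/2}$ by chance. The next result gives the gain of an active one.

**Proposition 1.** *Let $T^{-1/5}\le\lambda\le\log^{-3}n$ and $r=\lambda T^{-\upsilon}$, and fix $\gamma>0$. For large $n$, the following hold with constants $c,C>0$ depending only on $K$ and $\upsilon$.*

(a) *For almost every regular design, $\Delta(\alpha)\ge cT\lambda^\beta$ for all $\alpha\in\mathcal F$ with $\|\alpha\|_2\ge r$.*

(b) *Some nonrandom $\alpha\in\mathcal F$ with $\|\alpha\|_2=r$ has $E_U\Delta(\alpha)\le CT\lambda^\beta$ if $\upsilon<1$, and $E_U\Delta(\alpha)\le n^\gamma T\lambda^4$ if $\upsilon=1$.*

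The two values of $\beta$ reflect the shape of the fit. A Lipschitz fit is affine on most short intervals, so it ignores most of a rapid oscillation. For $\upsilon<1$, the residuals solve a transport problem with strictly concave cost. This lets short pieces of the fit move freely at any location.

When $p=1$, the log likelihood ratio for $\alpha_1=0$ against $\alpha_1\in\mathcal F$ is $\Phi(z)$, with $z_i=X_{i1}Y_i$. Consider the test of fixed level in $(0,1)$ that rejects when $\Phi(z)$ exceeds its conditional null quantile.

**Theorem 3.** *Assume* (A1) *with $p=1$, and let $r_n^\circ=T^{-\upsilon-1/(2\beta)}$. If $\|\alpha_1\|_2/r_n^\circ\to\infty$, the power tends to one. Conversely, let $r=o(r_n^\circ)$ if $\upsilon<1$, and $r\le n^{-\gamma}r_n^\circ$ for some fixed $\gamma>0$ if $\upsilon=1$. Then, for some $\alpha_1\in\mathcal F$ with $\|\alpha_1\|_2\ge r$, the power exceeds the level by at most $o(1)$.*

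## 3. Examples

In both examples, $m$ is fixed and $p\ge n$ is polynomial in $n$.

**Example 1.** For $\upsilon<1$, (2.3) becomes $\tau^*=\upsilon(6\upsilon+2)/\{(2\upsilon+1)(6\upsilon+1)\}$. It lies strictly between the two classical exponents, as does the value at $\upsilon=1$.

| $\upsilon$ | Estimation | Maximum likelihood, $\tau^*$ | Minimax testing |
|---|---|---|---|
| $3/4$ | $0.300$ | $0.355$ | $0.375$ |
| $\upsilon\uparrow1$ | $1/3$ | $8/21$ | $2/5$ |
| $1$ | $1/3$ | $3/8$ | $2/5$ |

**Example 2.** Let $3/8<\tau_1<8/21$. By Theorem 2, maximization over the Lipschitz class loses some Lipschitz signal of norm at least $n^{-\tau_1}$. This class is contained in the class with the same $K$ and any $\upsilon<1$. By Theorem 1, maximization over the larger class retains every such signal when $\upsilon$ is close enough to one.

## 4. Conclusion

Under (A1)–(A3), we have found the exact signal exponent of joint screening by maximum likelihood for $1/2<\upsilon\le1$. Correlated predictors, other links, and the factor $n^{o(1)}$ at $\upsilon=1$ remain open. For $\upsilon>1$, we conjecture that (2.3) holds with $\beta=3+\lfloor\upsilon\rfloor/\upsilon$, which would give a jump at every integer. We have not proved this.

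## Supplementary Material

### S1. Preliminaries

Order the sample so that $U_1<\cdots<U_n$, and condition on a regular design. Put $N=n/T=T^{2\upsilon}$ and $L=\log p$. Throughout, $n$ is large, and $c,C$ are positive constants that may change between lines.

The vectors arising from $\mathcal F$ form the polyhedron $\{f:|f_i-f_k|\le K|U_i-U_k|^\upsilon\text{ for all }i,k\}$. Let $\hat f(z)$ be the projection onto it. The function $\Phi$ is convex and even, with gradient $\hat f$.

Call a pair $i\ne k$ *tight* if its constraint is an equality at $\hat f(z)$. The connected components of the graph of tight pairs are the *clusters*. At almost every point, projection onto a polyhedron agrees locally with projection onto the affine hull of the active face (see Tibshirani and Taylor (2012)). The Jacobian $P(z)$ of $\hat f$ therefore averages over clusters. In particular, $\hat f$ is nonexpansive in the maximum norm. Since $E\hat f(\xi)=0$, for $\alpha\in\mathcal F$ we have
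$$\Delta(\alpha)=\int_0^1(1-t)E\|P(\xi+t\alpha)\alpha\|^2dt\ \ge\ \frac1{10}\inf_{a\in\mathcal F/8}E\|P(\xi+a)\alpha\|^2. \tag{S1}$$

Because $0\in\mathcal F$, we have $\|\hat f\|^2\le2\Phi$, so $\sqrt{2\Phi}$ is 1-Lipschitz. With $\mu_a=E\Phi(\xi+a)$, Gaussian concentration gives
$$\Pr\{|\Phi(\xi+a)-\mu_a|>C(\sqrt{t\mu_a}+t)\}\le2e^{-t},\qquad t\ge1. \tag{S2}$$
For $F\ge0$ and a fixed vector $b$, we also use the identity
$$EF(\xi)=E\{F(\xi+b)\exp(-\langle b,\xi\rangle-\|b\|^2/2)\}. \tag{S3}$$

For an interval $I$ with $|I|\ge n^{-1}\log^2n$, define
$$Z_I(\xi)=(n|I|)^{-1/2}\sup\Big\{\sum_{U_i\in I}\xi_if(U_i):\ |f|\le1,\ |f(s)-f(t)|\le(|s-t|/|I|)^\upsilon\Big\}.$$
This class has sup-norm entropy $O(\eta^{-1/\upsilon})$ at radius $\eta$. Since $\upsilon>1/2$, chaining gives $E\exp(cZ_I^2)\le2$ for independent standard normal or random-sign coordinates (van der Vaart and Wellner (1996), Sections 2.2 and 2.7).

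Let a subscript $I$ restrict sums to $I$. If $1/(2T)\le|I|\le4/T$ and $f\in2\mathcal F$, then
$$\sup_I|f|\le CN^{-1/2}(\|f\|_I+1),\qquad |\langle\xi,f\rangle_I|\le\|f\|_I^2/8+C(1+Z_I^2). \tag{S4}$$
For an interval $J$ with $|J|\ge1/T$, let $\mathcal I(J)$ be its partition into $\lceil T|J|\rceil$ equal intervals, and write $\mathcal I=\mathcal I([0,1])$. We have
$$c_0T\le\mu_0\le CT. \tag{S5}$$
The upper bound follows from (S4). For the lower bound, place on each $I\in\mathcal I$ a tent of height $cN^{-1/2}$, with $c$ small, signed to correlate positively with $\xi$.

**Lemma 1.** *Let $a\in\mathcal F/4$ and $|J|\ge1/T$. For any vector $\xi$, let $\hat f$ be the fit to $a+\xi$ using only the points in $J$. At every design point $u\in J$,*
$$\sqrt N|\hat f(u)-a(u)|\le\max_{I\in\mathcal I(J)}\Big[C\{1+Z_I(\xi)\}-\frac K4\{T\operatorname{dist}(u,I)\}^\upsilon\Big].$$
*For standard normal $\xi$, the right side has bounded expectation.*

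*Proof.* Let the design point $x\in J$ maximize $\hat f-a-(K/4)|\cdot-u|^\upsilon$. Put $\eta=KT^{-\upsilon}$ and
$$w=\{\hat f-\hat f(x)+\eta-K|\cdot-x|^\upsilon\}_+.$$
Then $\hat f-w$ is the minimum of two members of $\mathcal F$, so it is feasible. The projection inequality gives $\langle\hat f-a,w\rangle\le\langle\xi,w\rangle$.

By the choice of $x$,
$$(\eta-2K|\cdot-x|^\upsilon)_+\le w\le(\eta-\tfrac K2|\cdot-x|^\upsilon)_+.$$
Hence $\sum w_i\ge cN\eta$, and $\langle\xi,w\rangle\le C\eta\sqrt N\max Z_I$, where the maximum is over the $I$ within $4/T$ of $x$. Where $w>0$, we have $\hat f-a\ge(\hat f-a)(x)-\eta$. Thus $(\hat f-a)(x)\le CN^{-1/2}(1+\max Z_I)$.

Finally, $(\hat f-a)(u)\le(\hat f-a)(x)-(K/4)|x-u|^\upsilon$. The other sign is symmetric. The expectation bound follows by summing the sub-Gaussian tails of the $Z_I$. ∎

### S2. Proof of Proposition 1(a)

Divide $[0,1]$ into equal *cells* $Q$ of length $h$, with $h^\upsilon\asymp r$ and $Kh^\upsilon\le r/4$. Then $hT\asymp\lambda^{1/\upsilon}$ and $nh\ge cT^{3/5}$. Let $\alpha_Q=\inf_Q|\alpha|$. Since $\alpha_Q\ge|\alpha|-r/4$ on $Q$,
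$$\sum_Qh\alpha_Q^2\ge cr^2. \tag{S6}$$
Fix $a\in\mathcal F/8$. By (S1), it suffices to bound $E\|P(\xi+a)\alpha\|^2$ from below.

**The case $\upsilon<1$.** Orient each tight pair as an *arc* $i\to k$, with $\hat f_i>\hat f_k$. By the Kuhn–Tucker conditions, there is a nonnegative flow on the arcs whose net outflow at $i$ is the residual $R_i=z_i-\hat f_i$. Any two arcs $i\to k$ and $i'\to k'$ satisfy
$$|U_i-U_k|^\upsilon+|U_{i'}-U_{k'}|^\upsilon\le|U_i-U_{k'}|^\upsilon+|U_{i'}-U_k|^\upsilon. \tag{S7}$$
By strict subadditivity of $t^\upsilon$, no point has both an incoming and an outgoing arc. By strict monotonicity and concavity, the endpoints of two arcs never strictly interlace. This is the no-crossing rule of concave transport (McCann (1999)).

The arcs passing over a point $y$ that is not a design point are therefore nested. Take one, with endpoints $U_i<y<U_k$. The net rightward flow over $y$, carried by this arc and those inside it, equals
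$$\theta R_i+\sum_{U_i<U_l<y}R_l\ =\ -\theta'R_k-\sum_{y<U_l<U_k}R_l\quad\text{for some }\theta,\theta'\in[0,1]. \tag{S8}$$
Indeed, all arcs at interior points stay in $[U_i,U_k]$, and all flows at an endpoint have one sign.

Let $x$ be the center of a cell. Let $\omega_v$ be the uniform probability vector on the design points in $B_-=[x-v,x-15v/16]$, minus that on $B_+=[x+15v/16,x+v]$. Fix $M\ge2$ with $(2-2^\upsilon)(M-1)^\upsilon>4$. Almost surely, none of the fixed cut points below is a design point.

**Lemma 2.** *Suppose that on $W=[x-Mv,x+Mv]$ we have $R=R^0+H\omega_v$, where $H\ne0$ and every sum of $R^0$ over a subinterval of $W$ is at most $|H|/10$ in absolute value. Then an arc joins $B_-$ and $B_+$, and $\operatorname{sign}(H)\langle\omega_v,\hat f\rangle\ge Kv^\upsilon/2$.*

*Proof.* By symmetry, assume $H>0$. Let $\varphi(y)$ be the net rightward flow over $y$ along arcs contained in $W$. Applying (S8) to the outermost such arc gives $|\varphi(x\pm v)|\le H/10$.

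Suppose that $\varphi(x)\le H/2$. The residuals on $[x-v,x]$ sum to at least $0.9H$, so an arc leads from this interval to the outside of $W$. Likewise, an arc leads from outside $W$ into $[x,x+v]$. Their lengths $d_1,d_2$ are at least $(M-1)v$, and (S7) gives
$$d_1^\upsilon+d_2^\upsilon-(d_1+d_2)^\upsilon\le2(2v)^\upsilon.$$
The left side increases in each length, so it is at least $(2-2^\upsilon)(M-1)^\upsilon v^\upsilon>4v^\upsilon$. This is a contradiction, so $\varphi(x)>H/2$.

List the arcs in $W$ over $x$ from the inside outward. Take the first at which the cumulative flow exceeds $H/2$. It points to the right, say $i\to k$. If $U_i$ were to the right of $B_-$, (S8) would bound the cumulative flow by $H/10$. If $U_i$ were to the left of $B_-$, the cumulative flow would be at least $0.9H$, while this arc carries at most $|R_i|\le H/10$. It would then not be the first. Thus $U_i\in B_-$, and similarly $U_k\in B_+$. Finally,
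$$\langle\omega_v,\hat f\rangle\ge Kv^\upsilon-2K(v/16)^\upsilon\ge Kv^\upsilon/2.\qquad∎$$

Fix a cell $Q$, and let $V_Q$ count the design points whose clusters lie entirely in $Q$. Put $\sigma=\sqrt{nh}$, $v_1=h/(2M)$, and $v_2=v_1/(2M)$. Let $\mathcal E$ be the event that all interval sums of $\xi$ in $Q$ are at most $C_0\sigma$ in absolute value and $\max_{I\in\mathcal I}Z_I(\xi)\le\log n$. By Kolmogorov's inequality, $\Pr(\mathcal E)\ge1/2$ for a suitable $C_0$. Set $s=2C_0\sigma$ and
$$b_H=110s\,\omega_{v_1}+H\omega_{v_2},\qquad |H|\le10s.$$
We have $\|b_H\|\le C$, and $|\langle b_H,\xi\rangle|\le C$ on $\mathcal E$.

On $\mathcal E$, consider the fit to $a+\xi+b_H$. By Lemma 1, the interval sums of $\hat f-a$ in $Q$ are $O(\sigma\sqrt{hT}\log n)=o(\sigma)$. The interval sums of $R-b_H$ in $Q$ are therefore at most $s$ in absolute value. We apply Lemma 2 twice.

First take $v=v_1$. For every $|H|\le10s$, an arc inside $Q$ passes over the support of $\omega_{v_2}$. By the no-crossing rule, every cluster meeting this support lies in $Q$, except possibly the cluster of that arc. Since $\omega_{v_2}$ sums to zero, its sum on the exceptional cluster is at most $V_Q\|\omega_{v_2}\|_\infty$ in absolute value. Hence
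$$\|P\omega_{v_2}\|^2\le2V_Q\|\omega_{v_2}\|_\infty^2\le CV_Q/\sigma^4.$$

Next take $v=v_2$ and $H=\pm10s$. The window now avoids the support of $\omega_{v_1}$. It follows that $\langle\omega_{v_2},\hat f\rangle$ increases by at least $Kv_2^\upsilon$ between these two values of $H$. For almost every $\xi$, its derivative in $H$ is $\|P\omega_{v_2}\|^2$ almost everywhere. Thus, on $\mathcal E$,
$$\int_{-10s}^{10s}V_Q(a+\xi+b_H)\,dH\ge c\sigma^4h^\upsilon.$$

Averaging (S3) over $H$ gives $EV_Q(a+\xi)\ge c\sigma^3h^\upsilon$. The average of $\alpha$ on a cluster inside $Q$ is at least $\alpha_Q$ in absolute value. By (S6),
$$E\|P\alpha\|^2\ge\sum_Q\alpha_Q^2EV_Q\ge c\,\sigma h^\upsilon nr^2\ge cT\lambda^{3+1/(2\upsilon)}.$$

**The case $\upsilon=1$.** Now $n=T^3$ and $N=T^2$. Put $g_i=U_{i+1}-U_i$. The constraints reduce to $|f_{i+1}-f_i|\le Kg_i$, and clusters are runs of consecutive indices.

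We may restrict (S6) to the cells meeting $[6/T,1-6/T]$. Indeed, shifting the two end intervals inward shows that they contribute at most twice the interior integral of $\alpha^2$, plus $O(T^{-3})=o(r^2)$. The interior $L_2$-norm is therefore at least $r/2$.

Take such a cell $Q$, with center $x$. Take indices with $U_k\in Q$ and $U_i\in[x-3/T,x-2/T]$. Let $f^-,f^0,f^+$ be the separate fits on $[0,U_i]$, $(U_i,U_k]$, and $(U_k,1]$. They are independent. If
$$|f_i^--f_{i+1}^0|<Kg_i\quad\text{and}\quad|f_k^0-f_{k+1}^+|<Kg_k, \tag{S9}$$
then their concatenation is $\hat f$, and the clusters of $f^0$ are clusters of $\hat f$.

By Stein's identity, the expected number of clusters of $f^0$ is $E\langle\xi,f^0-a\rangle$, with the sum taken over the middle interval. This is bounded, by (S4) and the projection inequality $\|f^0-a\|^2\le\langle\xi,f^0-a\rangle$. Using Lemma 1 as well, choose $C_1$ so large that, with probability at least $1/2$, $f^0$ has at most $C_1$ clusters and lies within $C_1/T$ of $a$ at both ends. Condition on such an $f^0$.

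Let $t_0=3C_1/T$, and let $e$ be the tent of height one and half-width $8t_0/K$ centered at $U_i$, restricted to $[0,U_i]$. For $|t|\le t_0$, we have $a+te\in\mathcal F/4$ and $\|te\|\le C$. If $C_1$ is large enough, then with probability at least $1/2$ we have $|\langle e,\xi\rangle|\le2\|e\|$ and, by Lemma 1,
$$|f_i^-(a+te+\xi)-a_i-t|\le C_1/T\quad\text{for all }|t|\le t_0.$$
On this event, the 1-Lipschitz map $t\mapsto f_i^-(a+te+\xi)$ covers $[a_i-2C_1/T,a_i+2C_1/T]$. Since $g_i=o(1/T)$, the first inequality of (S9) holds on a set of $t$ of measure at least $2Kg_i$. Averaging (S3) over $t$ shows that this inequality has probability at least $cTg_i$. The same argument applies on the right.

Thus, with probability at least $cNg_ig_k$, the set $\{i+1,\ldots,k\}$ is a union of at most $C_1$ consecutive clusters. Let $A_k=\sum_{l\le k}\alpha(U_l)$. Such a union contributes at least $(A_k-A_i)^2/(k-i)$ to $\|P\alpha\|^2$, and each cluster belongs to at most $C_1^2$ such unions. Since $k-i\le8N$,
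$$E\|P\alpha\|^2\ge c\sum_Q\sum_i\sum_kg_ig_k(A_k-A_i)^2.$$

The values of $A_k$ on the first and last thirds of $Q$ differ by at least $nh\alpha_Q/6$. For each $i$, the inner sum is therefore at least $ch(nh\alpha_Q)^2$. Also, $\sum_ig_i\ge1/(2T)$. By (S6),
$$E\|P\alpha\|^2\ge cT^{-1}(nh)^2r^2\ge cT\lambda^4.\qquad∎$$

### S3. Proof of Proposition 1(b)

We use the random-sign alternatives of minimax testing (Ingster and Suslina (2003)). Fix a Lipschitz function $\psi$ on $[0,1]$ that vanishes at both ends, has $\|\psi\|_2=1$, and is orthogonal to affine functions. Take equal cells of length $h$. Let $b_Q$ be $r$ times the copy of $\psi$ rescaled to $Q$, and set $\alpha=\sum_Qs_Qb_Q$ with independent random signs $s_Q$. Then $\|\alpha\|_2=r$, and we can choose $h^\upsilon\asymp r$ so that $\alpha\in\mathcal F/4$. Put $\delta=r\sqrt{nh}\asymp\lambda^{1+1/(2\upsilon)}$.

By Bernstein's inequality, with probability $1-O(n^{-10})$ the design is regular and
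$$|\langle b_Q,f\rangle|\le C\delta\sqrt{\log n}\,\sup_Q|f|\quad\text{for all }Q\text{ and all affine }f.$$
The other designs are negligible, because $0\le\Delta(\alpha)\le Cn$.

Let $z=\xi+\alpha$. Convexity gives $\Delta(\alpha)\le E\langle\alpha,\hat f(z)\rangle$. Since $E(s_Q\mid z)=\tanh\langle b_Q,z\rangle$, averaging over the signs yields
$$E_s\Delta(\alpha)\le\sum_QE\,|\langle b_Q,z\rangle|\,|\langle b_Q,\hat f\rangle|. \tag{S10}$$
The first factor has second moment $O(\delta^2)$. The second satisfies
$$|\langle b_Q,\hat f\rangle|\le C\delta^2\,\mathbf 1\{\hat f\text{ is not affine on }Q\}+C\delta\sqrt{\log n}\,(\|\hat f\|_\infty+h^\upsilon).$$
By Lemma 1, the last term contributes $O(T\lambda^2N^{-1/2}\log n)=o(T\lambda^4)$ to (S10). The first contributes at most $C\delta^3/h\asymp T\lambda^{3+1/(2\upsilon)}$. Averaging over the design and then fixing the signs proves the case $\upsilon<1$.

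Now let $\upsilon=1$, so that $\delta^3\asymp\lambda^{9/2}$. With probability $1-O(n^{-10})$, we have $\max_Q|\langle b_Q,z\rangle|\le\delta\log n$. It therefore suffices to show that, with probability $1-O(n^{-10})$,
$$\#\{Q:\hat f\text{ is not aff}\text{ine on }Q\}\le T\lambda^{-1/2}n^{\gamma/2}(\log n)^{O(1)}. \tag{S11}$$
This is a coarse discrete analogue of the bounds of Bass and Burdzy (2001) for local times on curves.

Put $d=\hat f-\alpha$, $S_i=\sum_{l\le i}\xi_l$, and $G_i=S_i-\sum_{l\le i}d_l$. Outside an event of probability $O(n^{-10})$, we have $\|d\|_\infty\le C\sqrt{\log n/N}$ and $|S_i-S_j|\le C\sqrt{|i-j|\log n}$ for all $i,j$. The Kuhn–Tucker conditions give $\hat f_i-\hat f_{i+1}=Kg_i\operatorname{sign}(G_i)$ whenever $G_i\ne0$. Each cell counted in (S11) therefore contains a *near-zero*, meaning an index with $|G_i|\le\log n$.

Consider a block of $b\le N$ consecutive indices, split into sub-blocks of length $b'\ge\max(b^4/n^2,\log^2n)$. Since $d$ is Lipschitz, $\sum_{l\le i}d_l$ stays within $C(1+b^2/n)\le C\sqrt{b'}$ of an affine function $\Lambda(i)$ on the block. We may take its slope in $[-1,1]\cap n^{-1}\mathbb Z$ and its intercept in $[-2n,2n]\cap\mathbb Z$. If a sub-block contains a near-zero, its first index $j$ satisfies
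$$|S_j-\Lambda(j)|\le C\sqrt{b'}\log n. \tag{S12}$$

Fix $\Lambda$. Given the walk up to the first index of any sub-block, the expected number of later sub-blocks satisfying (S12) is at most
$$\sum_{t\le b/b'}Ct^{-1/2}\log n\le C\sqrt{b/b'}\log n=:\Gamma.$$
By Markov's inequality and the strong Markov property, their total number exceeds $t\lceil2\Gamma\rceil$ with probability at most $2^{-t}$. Take $t=\lceil\log^2n\rceil$, and apply a union bound over blocks, lengths, and $\Lambda$. Every block then has at most $C\sqrt{b/b'}\log^3n$ sub-blocks containing near-zeros.

If $nh\ge Nn^{-\gamma}$, (S11) holds trivially. Otherwise, choose powers of two $b_1\ge\cdots\ge b_J$ with $b_1\asymp Nn^{-\gamma}$, $b_J\asymp nh$, $b_{j+1}\ge n^{-\gamma}b_j$, and $J=O(1/\gamma)$. They satisfy $b_j^4/n^2=b_j(b_j/N)^3\le b_{j+1}$. Iterating the block bound shows that at most
$$C(n/b_1)\sqrt{b_1/b_J}\,(C\log^3n)^J$$
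blocks of length $b_J$ contain near-zeros. Each meets a bounded number of cells, which proves (S11). ∎

### S4. Proofs of Theorems 1–3

Let $\xi_j=(X_{ij}\varepsilon_i)_{i\le n}$, which is standard normal, and put $\Phi_j=\Phi(\xi_j+\alpha_j)$.

**Lemma 3.** *Under* (A1)–(A3)*, with probability tending to one, $\Phi_j\ge\Phi_k-o(\sqrt{TL})$ for all $j\in\hat s$ and $k\notin\hat s$.*

*Proof.* For feasible $\mathbf f$, at most $2m$ of the functions $d_j=f_j-\alpha_j\in2\mathcal F$ are nonzero. With coordinatewise products,
$$\ell(\mathbf f)-\ell(\boldsymbol\alpha)=\tilde\ell(\mathbf f)-\sum_{j<k}\langle X_jX_k,d_jd_k\rangle,\qquad\tilde\ell(\mathbf f)=\sum_j\{\langle\xi_j,d_j\rangle-\|d_j\|^2/2\}.$$
With probability tending to one, $Z_I(X_jX_k)\le C\sqrt L$ for all $I\in\mathcal I$ and $j\ne k$, and $\sum_IZ_I(\xi_j)^2\le CT$ for all $j$.

By (S4), the supremum of $|d_jd_k|$ on $I$ and $|I|^\upsilon$ times its Hölder constant are at most $CN^{-1}(\|d_j\|_I+1)(\|d_k\|_I+1)$. Writing $V=\sum_j\|d_j\|^2$, we obtain
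$$\Big|\sum_{j<k}\langle X_jX_k,d_jd_k\rangle\Big|\le Cm\sqrt{L/N}\,(V+mT),\qquad\tilde\ell(\mathbf f)\le CmT-3V/8.$$

The maxima of $\ell-\ell(\boldsymbol\alpha)$ and of $\tilde\ell$ are nonnegative, and $m\sqrt{L/N}\to0$. Hence $V\le CmT$ at either maximizer. There the two objectives differ by at most $Cm^2T\sqrt{L/N}$, which is $o(\sqrt{TL})$ by (A3). The maximum of $\tilde\ell$ on a set $s$ is $\sum_{j\in s}\Phi_j$ plus a term not depending on $s$. Exchanging $j$ and $k$ completes the proof. ∎

*Proof of Theorem 1.* Apply Proposition 1(a) with $\lambda=C_*(L/T)^{1/(2\beta)}$. Every active $j$ has $\Delta(\alpha_j)\ge cC_*^\beta\sqrt{TL}$. Use (S2) with $t=2L$, together with (S5). With probability tending to one,
$$\Phi_j\ge\mu_0+\Delta(\alpha_j)/2-C\sqrt{TL}\quad(j\in s^*),\qquad\Phi_k\le\mu_0+C\sqrt{TL}\quad(k\notin s^*).$$
If $\hat s$ omits an active predictor, it contains an inactive one. For large $C_*$, this contradicts Lemma 3. ∎

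For the lower bounds, let $\Pi$ average over $D=\lceil C_2T\rceil$ equal intervals. Applying the bound on $Z_I$ to these intervals gives, with probability tending to one,
$$\sup_{f\in\mathcal F}\langle\xi,f-\Pi f\rangle\le C\sqrt{nD}\,D^{-\upsilon}\le c_0T/4,$$
provided that $C_2$ is large. Also, $\langle\xi,\hat f(\xi)\rangle\ge\Phi(\xi)\ge3c_0T/4$ with probability tending to one. On these events, convexity yields
$$\Phi(\xi+\theta\Pi\xi)\ge\Phi(\xi)+c_0\theta T/2\quad\text{for all }\theta\ge0. \tag{S13}$$

**Lemma 4.** *Under* (A1)–(A3)*, with probability tending to one, at least $m$ inactive predictors have $\Phi_k\ge\mu_0+c\sqrt{TL}$.*

*Proof.* Let $\theta=\frac14\sqrt{L/D}$, which tends to zero. Let $\mathbb P$ and $\mathbb Q$ be the laws of $\xi$ and $\xi+\theta\Pi\xi$. At the latter point, their log density ratio is
$$\log\frac{d\mathbb Q}{d\mathbb P}=-D\log(1+\theta)+(\theta+\theta^2/2)\|\Pi\xi\|^2=\{1+o_P(1)\}L/16.$$
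By (S2) and (S13), the set $B=\{\Phi\ge\mu_0+c\sqrt{TL},\ d\mathbb Q/d\mathbb P\le p^{1/8}\}$ has $\mathbb Q(B)\to1$.

The vectors $\xi_k$ share the same vector $|\xi|$ of absolute values, so we condition on it. Let $B'$ be the event that $\mathbb P(B\mid|\xi|)<p^{-1/4}$. Then $\mathbb Q(B\cap B')\le p^{1/8}p^{-1/4}$, so $\mathbb Q(B')\to0$.

The law $\mathbb Q$ is also that of $\xi+a$, with an independent $a\sim N(0,(2\theta+\theta^2)\Pi)$. For fixed $a_i$, the chi-square divergence of $|\xi_i+a_i|$ from $|\xi_i|$ is $\cosh(a_i^2)-1$. The corresponding Kullback–Leibler divergence is thus at most $\log\cosh(a_i^2)\le a_i^4/2$. By convexity, the divergence between the laws of the absolute values under $\mathbb Q$ and $\mathbb P$ is at most $\sum_iEa_i^4\le CL/N\to0$. Hence $\mathbb P(B')\to0$.

Given $(|\varepsilon_i|)_{i\le n}$, the $\xi_k$ are independent with the conditional law just considered. Off $B'$, the number of inactive $k$ with $\xi_k\in B$ is binomial with mean at least $p^{3/4}/2$. Since $m\le p^{1/2}$, the claim follows. ∎

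*Proof of Theorem 2.* Increase $r$ if necessary so that $\lambda=rT^\upsilon\ge T^{-1/5}$. Take $\alpha_1$ from Proposition 1(b), applied with a sufficiently small $\gamma$ when $\upsilon=1$. Then $E_U\Delta(\alpha_1)=o(\sqrt{TL})$. By Markov's inequality and (S2), $\Phi_1\le\mu_0+o_P(\sqrt{TL})$. If $1\in\hat s$, one of the $m$ predictors in Lemma 4 is omitted. This contradicts Lemma 3 with probability tending to one. ∎

*Proof of Theorem 3.* By (S2), the critical value is at most $\mu_0+O(\sqrt T)$. In the first case, Proposition 1(a) gives $\Delta(\alpha_1)/\sqrt T\to\infty$, so the power tends to one by (S2).

In the second case, choose $\alpha_1$ as in the preceding proof, so that $E_U\Delta(\alpha_1)=o(\sqrt T)$. The function $\xi\mapsto\Phi(\xi+\alpha_1)-\Phi(\xi)$ has gradient norm at most $\|\alpha_1\|$, and $E_U\|\alpha_1\|^2=T\lambda^2=o(T)$. By the Gaussian Poincaré inequality, this difference is $o_P(\sqrt T)$.

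Choose $\theta=o(T^{-1/2})$ such that the difference is $o_P(\theta T)$. By (S13), $\Phi(\xi+\alpha_1)\le\Phi(\xi+\theta\Pi\xi)$ with probability tending to one. The Kullback–Leibler divergence of $\xi+\theta\Pi\xi$ from $\xi$ is $O(D\theta^2)=o(1)$. The power is therefore at most the level plus $o(1)$. ∎
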